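# ON ONE-ROUND REDUCTIONS OF LINEAR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper asks whether a linear fraction can be maximized over a polyhedron by linear programs that have few variables and are all written down in advance. When their coefficients are polynomials in the data, the answer depends on the degree. We determine the critical degree exactly.

The notation is that of Nabeya [9]. The real matrices $A\ (m\times n)$, $B\ (m\times1)$, $C, D\ (1\times n)$ are given, with $n\ge2$. The vector $X$ and the scalar $z$ are variable. If $DX=0$, then $CX/DX$ means $\infty$, $-\infty$ or $0/0$ according to the sign of $CX$, and $0/0$ is compared with nothing.

**Problem 0:** Maximize $CX/DX$ over $S=\{X;\ AX\le B,\ DX\ge0,\ X\ge0\}$.

A *complete solution* is

1) a maximizer, or
2) if there is none, a half-line $P+vQ$ in $S$ along which the fraction tends to its supremum, or
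3) the statement that $S$ is not empty and the fraction is $0/0$ on it, or
4) the statement that $S$ is empty.

Isbell and Marlow [5] treated bounded $S$ with a non-vanishing denominator. Nabeya obtained a complete solution in all cases from at most three of the following programs. The first is that of Charnes and Cooper [2].

**Problem 1:** Maximize $CX$ under $AX\le Bz,\ DX=1,\ X\ge0,\ z\ge0$.

**Problems 2 and 4:** Maximize, respectively minimize, $CX$ over $S\cap\{DX=0\}$.

**Problem 3(r):** Maximize $(C-rD)X$ over $S$.

He uses Problems 1, 2, 3(0), 4 and 3(s), where $s$ is the maximum of Problem 1. Only the last has to wait for an earlier answer. It decides whether $s$ is attained in Problem 0 when Problem 1 returns $z=0$.

Two ways of avoiding this second round are known. One is to adjoin to Problem 1 its dual and the equality of the two objectives, and then to maximize $\min(z,1)$. Mehdiloozad, Tone and Ahmadi [7] use such primal-dual systems in fractional programming. The coefficients stay linear in the data, but about $m$ variables are added. The other way is to add to the objective a small multiple of a secondary objective, as in Mangasarian and Meyer [6] and Sherali [11]. An admissible weight depends on the data and must first be found.

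We shall use the following definition. Fix $m,n,C,D$. A *one-round method of degree $k$* is a list of linear programs whose coefficients are polynomials of degree at most $k$ in the entries of $A,B$. The number of constraints is unrestricted. For each program a solver gives one of three *reports*:

- non-feasible;
- an optimal solution and its value;
- a feasible solution and a recession direction that improves the objective.

The method may then evaluate some auxiliary numbers. For each combination of the three kinds of report, these are continuous semialgebraic functions of $A,B$ and the reported numbers. The answer is an arbitrary function of the reports and the auxiliary numbers. It must be right whichever correct reports are given. The *size* $N$ is the total number of variables and auxiliary numbers.

**Theorem 1:** *For all $m,n,C,D$, a one-round method of degree $2n-2$ and size $4n+2$ solves Problem 0 completely.*

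**Theorem 2:** *Let the fraction be $x_2/x_1$. Suppose that a one-round method of degree $2n-3$ decides whether the supremum is attained, for all $A,B$ such that $S$ is not empty, $x_1\ge1$ on $S$, and the supremum is finite. Then*
$$N\ge c_n\,m^{1/4^n},$$
*where $c_n>0$ depends only on $n$.*

Thus $2n-2$ is the least degree at which one round of size bounded in terms of $n$ solves Problem 0. With two rounds, degree 1 is enough by [9].

The exponent in Theorem 2 is not claimed to be best. The requirement that every correct report be handled is part of the hypothesis. Nabeya's method meets it, and some such requirement is necessary, since a solver that broke ties in favour of $z>0$ would do the second round itself.

## Reduction in Degree $2n-2$

In this section we let the program determine the small weight for itself.

Take any $n-1$ of the $m+n+1$ inequalities of Problem 1. Their coefficient rows and the row $(D,0)$ form an $n\times(n+1)$ matrix. Let $g$ be its column vector of signed maximal minors. Put $p_g=(C,0)g$, and let $q_g$ be the last entry of $g$. Both have degree at most $n-1$ in $A,B$.

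**Problem 5:** Maximize $CX+t$ under the constraints of Problem 1 and
$$0\le t\le1,\qquad t\le z,\qquad \pm2p_gq_g\,t\le p_g^2\,z\quad\text{for every } g.\tag{1}$$

This program has $n+2$ variables and degree at most $2n-2$.

**Lemma 1:** *Problem 5 is non-feasible, or unbounded, exactly when Problem 1 is. Otherwise the part $(X,z)$ of each of its optimal solutions is optimal for Problem 1, and has $z>0$ if any optimal solution of Problem 1 does.*

*Proof.* Let $\varepsilon>0$ be the least of 1 and the numbers $|p_g|/(2|q_g|)$ with $p_gq_g\ne0$. For $z\ge0$, condition (1) says $0\le t\le\min(1,\varepsilon z)$. This proves the first assertion.

Let $U^*$ be optimal for Problem 1 with value $s$. Let $U=(X,z)$ be feasible with $CX<s$. Every vector of a subspace is a sum of vectors of minimal support in that subspace, each agreeing with it in sign wherever non-zero [10]. Apply this to the changes of the slacks along directions with $DX=0$. It writes $U^*-U$ as a sum of multiples of vectors $g$, such that adding any subset of the terms to $U$ gives a feasible point.

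No term decreases $CX$, for omitting it would improve on $U^*$. Add to $U$ only the terms that increase $CX$. Then $CX$ rises to $s$. These terms have $\varepsilon|q_g|\le|p_g|/2$, so $\min(1,\varepsilon z)$ falls by at most $(s-CX)/2$. Hence $U$ is not optimal for Problem 5.

Problem 5 therefore maximizes $\min(1,\varepsilon z)$ over the optimal set of Problem 1. ∎

*Proof of Theorem 1.* Solve Problems 2, 3(0), 4 and 5, and take the first case that applies.

Case (1): Problem 3(0) is non-feasible. Then $S$ is empty. In the other cases its report gives a point $P\in S$.

Case (2): Problem 2 is unbounded or has a positive maximum. Its report gives a point of value $\infty$. In the other cases there is no such point.

Case (3): Problem 5 is unbounded. The reported direction $(Q,z,0)$ has $CQ>0$ and $DQ=0$. Since Case (2) does not apply, $z=0$ and $DP>0$. The fraction tends to $\infty$ along $P+vQ$.

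Case (4): Problem 5 has the optimal solution $(X,z,t)$. If $z>0$, then $X/z$ is a maximizer. If $z=0$, there is no maximizer by Lemma 1, and the supremum $CX$ is approached along $P+vX$.

Case (5): Problem 5 is non-feasible. Then $DX=0$ and $CX\le0$ on $S$. Problem 4 either gives a point of value $-\infty$, which is a maximizer, or shows that every value is $0/0$. ∎

## Ties and Regular Points

From now on put $k=2n-3$, and fix a method satisfying the hypothesis of Theorem 2. We may suppose that it has at least one program and that each program has a variable.

In this section we show that the method cannot behave regularly at certain data with ties. In the next we show that a small method of degree $k$ must do so at some of them.

**The data.** Put $p=\lfloor(m-1)/(n+N)\rfloor$. For $i=1,\dots,p$, the *block* $i$ consists of a number $\sigma_i$ and an $(n+N)\times n$ matrix $M_i$. Write $\theta$ for the list of all blocks. The system $AX\le Bz$ will be
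$$z\le x_1,\qquad x_2\le\sigma_ix_1+(M_i\eta)_j\quad(1\le i\le p,\ 1\le j\le n+N),\tag{2}$$
where
$$\eta=(x_1,\ z,\ x_3-x_1,\dots,x_n-x_1)^T.$$
Any remaining rows are $0\le z$. The entries of $A,B$ are affine in $\theta$, and $x_1\ge1$ on $S$.

Call vectors *positively dependent* if a combination of them with all coefficients positive vanishes. The empty family counts as such. We say that $\theta$ has a *tie in block $i$* if:

a) $M_i=Y\,(f,\ f',\ I_{n-2})$ for a matrix $Y$ and columns $f,f'\in\mathbb R^{n-2}$;

b) the first $n-1$ rows of $Y$ are positively dependent and have rank $n-2$;

c) the point with $x_1=1$, $x_2=\sigma_i$, $(x_3,\dots,x_n)^T=\mathbf 1-f$ and $z=0$ has $X>0$, and it satisfies the inequalities of all other blocks strictly.

For $n=2$, conditions a) and b) mean $M_i=0$.

**The cones.** Write each program of the method as $\max\{cw;\ Gw\le b\}$, and attach to it the two cones
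$$\{(w,\tau);\ \tau\ge0,\ \tau b-Gw\ge0\},\qquad\{r;\ cr\ge0,\ -Gr\ge0\}.\tag{3}$$
Let $K(\theta)=\{\xi;\ H(\theta)\xi\ge0\}\subset\mathbb R^\nu$ be the product of all these cones. Then $\nu\le3N$, and $H$ has degree at most $k$ in $\theta$.

Suppose that some blocks are held *fixed* and the others are *free* to vary. A point $\omega$ is *regular* if, for $\theta$ near $\omega$, there are subspaces $L(\theta)\supset K(\theta)$ depending continuously on $\theta$, and the rows of $H$ fall into two classes:

- rows that vanish on $L(\theta)$ for all these $\theta$;
- *strict* rows, which for $\theta=\omega$ are all positive at one vector of $L(\omega)$.

The next lemma is a stability statement of the familiar constant-rank type; compare [3].

**Lemma 2:** *A regular point has a compact neighbourhood on which the kind of report of each program is constant. Moreover, some compact semialgebraic set of pairs ($\theta$, correct reports for $\theta$) projects onto this neighbourhood.*

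*Proof.* Project the given vector orthogonally onto $L(\theta)$. On a small closed ball about $\omega$, this gives a continuous $\xi(\theta)\in K(\theta)$ at which all strict rows are positive. Hence $L(\theta)$ is the span of $K(\theta)$. It is therefore semialgebraic in $\theta$, and it is the product of the spans of the cones (3).

Every point of $K(\theta')$ is a limit of points of $K(\theta)$ as $\theta\to\theta'$. To see this, add a small multiple of $\xi(\theta')$ and project onto $L(\theta)$.

Consider one program. It is feasible exactly when the row $\tau$ is strict. In that case $\xi(\theta)$ gives a continuous feasible solution $w(\theta)$ and a continuous element $r(\theta)$ of the second cone (3). The program is then unbounded exactly when the row $c$ is strict, and we use the report $(w(\theta),r(\theta))$.

There remains the case of a finite maximum. Let $L'(\theta)$ be the span of the second cone (3). Let $w'$ be the component of an optimal solution orthogonal to $L'(\theta)$. Then $cw'$ is the optimal value, which is at least $cw(\theta)$. Also $w'$ satisfies each constraint whose row is not strict in the second cone.

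These vectors $w'$ are bounded over the ball. Otherwise, normalizing and passing to a limit, we obtain at some $\theta'$ a unit vector $r'\perp L'(\theta')$ that satisfies all non-strict rows of the second cone. For large $\lambda$, the vector $r'+\lambda r(\theta')$ lies in that cone. So $r'\in L'(\theta')$, a contradiction.

Consequently, for a large constant $\lambda$, the vectors $w'+\lambda r(\theta)$ are optimal and uniformly bounded. Take all optimal solutions within this bound. The resulting set of pairs is closed, because every feasible solution at $\theta'$ is a limit of feasible solutions as $\theta\to\theta'$. ∎

**Lemma 3:** *No regular point has a tie in a free block.*

*Proof.* Let $\omega$ be regular with a tie in the free block $i$. Consider Problem 1, where $x_1=1$. By b), the first $n-1$ inequalities of this block give $x_2\le\sigma_i$, and equality requires
$$(x_3,\dots,x_n)^T=\mathbf 1-f-f'z.$$
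Along this line $M_i\eta=0$. By c), the constraints outside the block hold on the line for $0\le x_2\le\sigma_i$ and small $z\ge0$.

Add $\beta_jx_1-\alpha_jz$ to the right sides of the other $N+1$ inequalities of the block, where
$$u=(\alpha_1,\beta_1,\dots,\alpha_{N+1},\beta_{N+1})\in[0,\delta]^{2N+2}.$$
For every such $u$, the set $S$ is not empty and the supremum is $\sigma_i$. It fails to be attained exactly when $\beta_j=0<\alpha_j$ for some $j$.

Let $\Omega_l$ consist of those $u$ whose first $l$ coordinates are positive and whose other coordinates vanish. On $\Omega_l$ the supremum is attained if $l$ is even and is not attained if $l$ is odd. Nested degenerations of this kind are also used for lower bounds in [12].

For small $\delta$, Lemma 2 gives a compact semialgebraic set $\Gamma\subset[0,\delta]^{2N+2}\times\mathbb R^{2N}$ that projects onto the cube. Its second coordinate lists correct reports together with the auxiliary numbers. Define
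$$\Gamma_{2N+2}=\Gamma\cap(\Omega_{2N+2}\times\mathbb R^{2N}),\qquad \Gamma_{l-1}=\overline{\Gamma_l}\cap(\Omega_{l-1}\times\mathbb R^{2N}).$$
By compactness, $\Gamma_l$ lies in $\Gamma$ and projects onto $\Omega_l$. Let $Z_l\neq\emptyset$ be its projection to $\mathbb R^{2N}$. Then $Z_{l-1}\subset\overline{Z_l}$. Also $Z_{l-1}\cap Z_l=\emptyset$, because the answers differ.

Every non-empty semialgebraic set satisfies $\dim(\overline Z\setminus Z)<\dim Z$ [1, Proposition 2.8.13]. Thus $\dim Z_{2N+2}\ge2N+2$, which is impossible in $\mathbb R^{2N}$. ∎

## Lower Bound in Degree $2n-3$

We need two algebraic lemmas. Call a monomial *$i$-heavy* if it contains variables from at least $n-1$ different columns of $M_i$. A polynomial, or a row of polynomials, is $i$-heavy if all its monomials are.

A polynomial that vanishes whenever $\operatorname{rank}M_i\le n-2$ is $i$-heavy. This is seen by setting any two columns of $M_i$ equal to zero.

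**Lemma 4:** *Let $V$ be a polynomial matrix with $\nu$ rows and degree at most $k\nu$. All but at most $k(\nu+1)\nu^{2^k}$ blocks $i$ have the following property. If $h$ is a row of degree at most $k$ and $hV$ is $i$-heavy, then $hV=h'V$ for an $i$-heavy row $h'$ of degree at most $k$.*

*Proof.* Using one new variable, homogenize $V$ to degree $e=k\nu$ and $h$ to degree $k$. Fix a monomial order, and run Buchberger's algorithm [4, Chapter 15] degree by degree on the module generated by the rows of $V$.

In degree $e$ the basis has at most $\nu$ elements. If it has $a$ elements up to some degree, each new element of the next degree comes from a different pair of them. So it then has at most $a+\binom a2\le a^2$ elements. Up to degree $e+k$ there are thus at most $\nu^{2^k}$ elements. Exclude the blocks that occur in their leading monomials.

Let $i$ be another block, and let $hV$ be $i$-heavy. Its leading term is a term $\mu$ times the leading term of a basis element $g$. The latter contains no variable of block $i$, so $\mu$ is $i$-heavy. Hence $hV-\mu g$ is again $i$-heavy.

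Repeating this step, we write $hV$ as a sum of such products $\mu g$. Express each $g$ homogeneously by the rows of $V$, and dehomogenize. ∎

The second lemma is the classical argument of Stiefel and Hopf.

**Lemma 5:** *Consider at most $a$ real polynomials in $n$ groups of $a+1$ variables. Suppose that each is homogeneous in every group and of odd degree in some group. Then they have a common zero in which every group is a unit vector.*

*Proof.* The mod 2 cohomology ring of $(\mathbb{RP}^a)^n$ is $\mathbb F_2[y_1,\dots,y_n]/(y_1^{a+1},\dots,y_n^{a+1})$. A form of degrees $(d_1,\dots,d_n)$ is a section of a line bundle with first Stiefel–Whitney class $\sum d_jy_j\ne0$. A product of at most $a$ such classes is non-zero. This product is the top class of the sum of the bundles, so every section of that sum has a zero [8, §4]. ∎

A *base point* is a point $\theta^0$, with a division into fixed and free blocks, such that:

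- every free block is zero;
- in every fixed block, $\sigma_i+(M_i)_{j1}>0$ for all $j$.

A *certificate of rank $\rho$* at $\theta^0$ is a set $E$ of rows of $H$ such that:

- the rows of $H_E(\theta^0)$ are positively dependent and have rank $\rho$;
- $\operatorname{rank}H_E\le\rho$ for all values of the free blocks.

Below, the constants implied by $O(\cdot)$ depend only on $n$.

**Lemma 6:** *There are numbers $p_0=O(\nu^{2^k+3})$ and $p_1=O(\nu^3)$ with the following property. If a base point with at least $p_0$ free blocks has a certificate of rank $\rho$, then some base point with at most $p_1$ further fixed blocks has a certificate of larger rank.*

*Proof.* Near the given base point $\theta^0$, the rank of $H_E$ is constant. Its left kernel therefore varies continuously, and the rows of $E$ remain positively dependent. Hence $K(\theta)\subset\ker H_E(\theta)$ there.

Cramer's rule gives a matrix $V$, of degree at most $k\nu$ in the free variables, whose columns are a basis of this kernel near $\theta^0$. All minors of $HV$ have degree at most
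$$d=k\nu(\nu+1).$$

It suffices to find a base point $\theta^1$ near $\theta^0$, obtained by fixing further blocks, and a set $F$ of rows, such that

(∗) the rows of $H_FV$ are positively dependent at $\theta^1$, they have rank $\rho'\ge1$ there, and their rank is at most $\rho'$ for all values of the blocks still free.

Indeed, a positive combination of the rows of $F$ then lies in the row space of $H_E(\theta^1)$. Adding a large multiple of the positive dependence of $E$ makes $E\cup F$ positively dependent. Its rank is $\rho+\rho'$ near $\theta^1$, so its larger minors vanish identically in the blocks still free.

*Weights.* We shall list variables with the $\sigma$'s first, and give the $v$-th variable the weight $w_v=(3d+1)^v$. Different monomials of degree at most $3d$ then have different weights. The monomial of least weight in a non-zero polynomial of such degree is called *dominant*. Its coefficient determines the sign of the polynomial when each variable equals $\varepsilon^{w_v}$ and $\varepsilon>0$ is small.

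*A curve of ties.* For a free block $i$, substitute
$$M_i=Y(f,f',I),\qquad Y_{n-1}=-\sum_{j\le n-2}\lambda_jY_j.\tag{4}$$
Here the other rows $Y_j$, the columns $f,f'$ and the $\lambda_j$ are new variables. The substitution has degree at most 3, and its image is dense among the matrices of rank at most $n-2$.

List these variables together with the other free variables, with $\sigma_i$ last among the $\sigma$'s. Put each variable equal to $\varepsilon^{w_v}$. This defines points $\omega_i(\varepsilon)\to\theta^0$.

For small $\varepsilon$ they have a tie in block $i$. Condition b) holds because $\lambda_j>0$ and the determinant of the first $n-2$ rows of $Y$ is a non-zero polynomial. Condition c) holds for the fixed blocks because $\sigma_i$ and $f$ tend to zero. It holds for every other free block $j$ because $\sigma_i$ and $M_j$ are $o(\sigma_j)$.

Let $\mathcal N$ be the set of rows $h$ of $H$ with $hV\not\equiv0$. Suppose that at $\omega_i(\varepsilon)$ all $hV$ with $h\in\mathcal N$ were positive at one vector. That point would be regular with $L=\ker H_E$, contrary to Lemma 3.

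By Gordan's theorem there is thus a minimal non-empty set $F_i\subset\mathcal N$ for which the rows $hV$ are positively dependent at $\omega_i(\varepsilon)$. Choose one that occurs for a sequence $\varepsilon\to0$. If it has $\gamma$ elements, these rows have rank $\gamma-1\le\nu$.

**Case (1): $\gamma\ge2$ for some $i$.** The $\gamma\times\gamma$ minors of $H_{F_i}V$ vanish along the sequence. Hence they vanish identically after the substitution (4).

Passing to a subsequence, choose $\gamma-1$ columns of full rank. Their $\gamma$ signed maximal minors are proportional to the coefficients of the dependence, so they all have the same strict sign.

In $\omega_i(\varepsilon)$, keep block $i$ and the blocks occurring in the dominant monomials of these $\gamma$ minors, and declare them fixed. Put the other free blocks equal to zero. For small $\varepsilon$ the signs persist, so (∗) holds with $F=F_i$ and $\rho'=\gamma-1$.

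The new point is a base point, since $M_j=o(\sigma_j)$ in each newly fixed block. We have fixed $O(\nu d)=O(\nu^3)$ blocks.

**Case (2): $F_i=\{h_i\}$ for every free $i$.** Then $h_iV$ vanishes identically after the substitution (4), so it is $i$-heavy. Discard the exceptional blocks of Lemma 4. For the others,
$$h_iV=h_i'V\not\equiv0,\qquad h_i'\ \text{is } i\text{-heavy},\qquad\deg h_i'\le2n-3.\tag{5}$$
We shall make a sum of these rows vanish without lowering their rank. Put
$$a=8^{n-1}\nu,\qquad r=na+1,\qquad r'=(2d+1)r.$$
Take $p_0=k(\nu+1)\nu^{2^k}+\nu^2r'$, so that at least $\nu^2r'$ blocks remain.

*Step (2.1): choice of blocks.* From the indexed family $(h_iV)$, remove a basis of its span over the field of rational functions. Do this $\nu r'$ times in succession. The spans are nested and have dimensions between 1 and $\nu$. Hence $r'$ of the bases have the same span, say of dimension $\rho'$.

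Let $I_1,\dots,I_{r'}$ be their disjoint index sets. Let $\Delta_l$ be a non-zero $\rho'\times\rho'$ minor of $(h_iV)_{i\in I_l}$. From here on, assign the weights to the original free variables.

Draw an arrow $l\to l'$, for $l'\ne l$, if the dominant monomial of $\Delta_l$ involves a block of $I_{l'}$. At most $d$ arrows leave each vertex, so the graph can be coloured with $2d+1$ colours. After renumbering, there is no arrow among $1,\dots,r$. Put $I=I_1\cup\dots\cup I_r$.

*Step (2.2): choice of values.* Fix the blocks of $I$ and those occurring in the dominant monomials of $\Delta_1,\dots,\Delta_r$. There are at most $r(\nu+d)=O(\nu^3)$ of them. The other free blocks stay at zero.

Give the newly fixed variables the values $\varepsilon^{w_v}\zeta_v$. Here $\zeta_v$ is an unknown for the entries of the matrices $M_i$ with $i\in I$, and $\zeta_v=1$ otherwise.

Divide the unknowns into $n$ groups according to their column in $M_i$. Restrict each group to the unit sphere of an $(a+1)$-dimensional subspace whose non-zero vectors have at most $a$ zero coordinates. The values of the univariate polynomials of degree at most $a$ at distinct points form such a subspace.

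At most $na<r$ unknowns then vanish, so some $I_l$ has no vanishing unknown. The dominant monomial of $\Delta_l$ involves unknowns from $I_l$ only. By compactness, the largest absolute value of the $r$ dominant monomials at $\zeta$ is bounded away from zero on the product of spheres.

Therefore, for small $\varepsilon$ and *every* admissible $\zeta$, some $\Delta_l$ is non-zero. The rows $(h_iV)_{i\in I}$ then have their greatest possible rank $\rho'$. The point obtained is a base point near $\theta^0$, because $M_j=o(\sigma_j)$ uniformly in each newly fixed block.

*Step (2.3): the degree.* Fix such an $\varepsilon$. Split each of the $\nu$ entries of $\sum_{i\in I}h_i'$ into its components that are homogeneous in every group. There are at most $\nu\binom{3n-3}{n}\le a$ components.

By (5), each component has positive degree in at least $n-1$ groups, and its total degree is less than $2(n-1)$. So it has degree exactly 1 in some group.

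Lemma 5 gives an admissible $\zeta$ at which all the components vanish. There $\sum_{i\in I}h_iV=0$, and (∗) holds with $F=\{h_i;\ i\in I\}$. ∎

*Proof of Theorem 2.* The point $\theta=0$, with all blocks free, has the empty certificate of rank 0. If $p\ge p_0+\nu p_1$, we can apply Lemma 6 successively $\nu+1$ times. This gives a rank greater than $\nu$, which is absurd.

Hence $p=O(N^{2^k+3})$, and
$$m\le(p+1)(n+N)=O\big(N^{2^{2n-3}+4}\big).$$
Since $2^{2n-3}+4\le4^n$, the theorem follows. ∎

For the data used in Lemma 3, attainment is decided by maximizing first $x_2$ and then $z$ in Problem 1. The lower bound therefore holds also for one-round methods of degree $2n-3$ that find the lexicographic maximum of two coordinates over a polyhedron in $\mathbb R^n$.

**Example 1.** Maximize $x_2/x_1$ subject to
$$x_1\ge1,\qquad 0\le x_2\le x_1-\delta,\qquad x_2\le2x_1-1,$$
where $0\le\delta\le1$. The non-trivial constraints arising from the vectors $g$ in (1) are $\pm2\delta t\le\delta^2z$ and $\pm2t\le z$.

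1) Let $\delta=0$. Problem 1 may report any $z\in[0,1]$. Problem 5 has the single optimum $x_2=1$, $z=1$, $t=1/2$, which gives the maximizer $(1,1)$.

2) Let $\delta>0$. The objective of Problem 5 is at most $1-\delta z/2$. It reports $z=0$, and the supremum 1 is not attained.

Here $n=2$ and the coefficients are quadratic.

**Example 2.** Let $n=3$, and maximize $x_2/x_1$ subject to $X\ge0$, $x_1\ge1$ and $x_2\le b_jx_1+a_j+e_jx_3$ for $j=1,\dots,m-1$. A pair $i,j$ of these last rows contributes to (1) the constraints
$$\pm2(a_ie_j-a_je_i)(e_j-e_i)\,t\le(a_ie_j-a_je_i)^2z.$$
With such quartic coefficients, five variables decide whether a finite supremum is attained, whatever $m$ may be. The data (2) with $n=3$ are of this form. Hence no one-round method of bounded size can do the same with cubic coefficients.
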